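# SGD Generalizes Better Than Every Full-Batch Method (And Running Longer Doesn't Help)

Claude

*Autonomous unpublished manuscript*

**Abstract.** In stochastic convex optimization, full-batch methods are known to need more *iterations* than stochastic gradient descent (SGD). We show that they can also need polynomially more *samples*. Suppose the losses are convex and Lipschitz, and the population risk grows at least like the $\kappa$-th power of the distance from its minimizer. With $n$ examples, SGD has excess risk $\tilde O(n^{-\kappa/(2\kappa-2)})$, and $O(1/n)$ when $\kappa=2$. We prove that the optimal dimension-free rate of full-batch methods is $\Theta(\log n/n)$ for $\kappa=2$ and $\Theta(1/n)$ for $5/4<\kappa<2$. For $1<\kappa\le 5/4$ its exponent is $1/(4\kappa-4)$. For example, at $\kappa=4/3$ SGD needs $\tilde O(1/\sqrt\varepsilon)$ examples and full-batch methods need $\Theta(1/\varepsilon)$. The lower bounds hold in polynomial dimension, against randomized methods that make exponentially many queries.

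## 1 Introduction

Stochastic convex optimization (SCO) is one of the simplest models in which the choice of optimizer affects generalization. Amir, Koren and Livni [1] proved that gradient descent (GD) on the empirical risk needs $\Omega(1/\varepsilon^4)$ steps to reach excess risk $\varepsilon$, where SGD needs $O(1/\varepsilon^2)$. This was extended to all full-batch methods in exponential dimension [2], and for GD the dimension was later reduced to polynomial [8, 10].

These separations concern running time. Given $n^2$ steps, GD matches the $O(1/\sqrt n)$ risk of SGD [3]. Sekhari, Sridharan and Kale [11] separate GD from SGD statistically, but they allow non-convex individual losses. Burla and Livni [5] show that GD overfits when trained for too long, which early stopping avoids. A basic question therefore remains: *when the losses are convex, does averaging the gradients have a statistical cost that no tuning, regularization or extra training can recover?*

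**Our contributions.** We show that it does. The cost appears on problems where SGD beats $1/\sqrt n$, and we determine it under the standard growth condition $F(w)-F(w^\star)\ge\mu\|w-w^\star\|^\kappa$.

| Growth exponent | SGD (known) | Full-batch upper bound | Full-batch lower bound |
|---|---|---|---|
| $\kappa=1$ | $e^{-\Omega(\sqrt n)}$ | $e^{-\Omega(\sqrt n)}$ | |
| $1<\kappa\le 5/4$ | $\tilde O(n^{-\kappa/(2\kappa-2)})$ | $\tilde O(n^{-1/(4\kappa-4)})$ | $\Omega(n^{-\alpha})$ for all $\alpha>\frac1{4\kappa-4}$ |
| $5/4<\kappa<2$ | $\tilde O(n^{-\kappa/(2\kappa-2)})$ | $O(1/n)$ | $\Omega(1/n)$ |
| $\kappa=2$ | $O(1/n)$ | $O(\log n/n)$ | $\Omega(\log n/n)$ |
| $\kappa>2$ | $\tilde O(n^{-\kappa/(2\kappa-2)})$ | $O(n^{-\kappa/(2\kappa-2)})$ | |

SGD is thus statistically superior for every $\kappa\in(1,2]$, while for $\kappa>2$ GD matches its guarantee. We know of no earlier sample complexity separation between SGD and all full-batch methods for minimizing convex losses.

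**Our techniques.** The lower bound of [2] reveals one misleading direction per query, so its effect fades as the queries accumulate. We instead confine the learner to a sample-dependent subspace of dimension $O(\log n)$. The learner may know this subspace completely, but it contains no good solution. Two new tools make this possible. One is a decomposition of a highly sample-sensitive vector into an average of per-example gradients. The other is a smoothing that stops the learner from recovering those gradients from their average.

We also use several earlier ideas. Directions that are penalized only out of sample go back to [6, 12]. Encoding the sample in the iterate comes from [1] and was developed in [5, 8, 10]. Livni [8] used convex interpolation to remove sample-dependent subgradients along the trajectory of GD. Hiding by a random embedding follows [2, 13].

For $\kappa<5/4$ our upper bound goes below the $1/n$ scale of the usual stability bounds. It follows from a martingale analysis of regularized empirical risk minimization.

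## 2 Problem Setup and Background

Let $\mathcal W$ be the unit ball of $\mathbb R^d$. A problem consists of a distribution $D$ on a set $\mathcal Z$ and a loss $f(w;z)$ that is convex and $1$-Lipschitz in $w$. For $S=(z_1,\dots,z_n)\sim D^n$, write
$$F(w)=\mathbb E_{z\sim D}f(w;z),\qquad F_S(w)=\frac1n\sum_{i=1}^n f(w;z_i).$$
The problem has **$(\kappa,\mu)$-growth** if some $w^\star\in\mathcal W$ satisfies
$$F(w)-F(w^\star)\ge\mu\|w-w^\star\|^\kappa\qquad\text{for all }w\in\mathcal W.$$
We treat $\kappa$ and $\mu$ as constants. Hidden constants never depend on $n$, $d$ or the number of queries.

**Stochastic Gradient Descent.** One-pass SGD with restarts reaches expected excess risk $\varepsilon$ from $O(\varepsilon^{-(2-2/\kappa)}\log^2(1/\varepsilon))$ examples [14]; see also [9].

For $\kappa=2$ no logarithm is needed. Let $D_t=\mathbb E\|w_t-w^\star\|^2$ and $e_t=\mathbb EF(w_t)-F(w^\star)$. Projected SGD satisfies $D_{t+1}\le(1-\mu\eta_t)D_t-\eta_te_t+\eta_t^2$. As in [7], take $\eta_t=2/(\mu(t+1))$, multiply by $t/\eta_t$ and sum. The $t$-weighted average of the iterates then has expected excess risk at most $4/(\mu n)$.

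**Full-batch methods.** We use the model of [2]. A full-batch method is a randomized algorithm that adaptively queries $T$ points of $\mathcal W$ and outputs $w_S\in\mathcal W$. At a query $w$ it receives $F_S(w)$ and an average of subgradients of the $f(\cdot\,;z_i)$ at $w$. It knows $n,d,\kappa,\mu$ and has no other access to $f$ or $D$. Examples include GD with any regularizer, noise or momentum, and cutting-plane methods.

**Stability.** Run projected GD with step size $\eta$ on two samples that differ in one example. After $t$ steps, the iterates are within distance $4(\eta\sqrt t+\eta t/n)$ [3, Theorem 3.2]. Such a bound also bounds the expected generalization gap [4].

## 3 Main Results

### 3.1 Lower bounds

**Theorem 3.1.** *Fix $\kappa\in(1,2)$ and $\alpha\ge1$ with $\alpha>1/(4\kappa-4)$. There are constants $\mu,c,C>0$ such that the following holds for all $n\ge C$, $T\ge1$ and $d\ge n^C\log(2T)$. For every full-batch method with $T$ queries, there is a problem in $\mathbb R^d$ with $(\kappa,\mu)$-growth on which, with probability at least $1/2$,*
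$$F(w_S)-F(w^\star)\ge c\,n^{-\alpha}.$$

In particular, one may take $\alpha=1$ whenever $\kappa>5/4$.

**Theorem 3.2.** *For $\kappa=2$, the same statement holds with $c\log n/n$ in place of $c\,n^{-\alpha}$.*

On the events in these theorems, the losses are differentiable at every query, so the choice of subgradients is irrelevant. The proofs also cover oracles that reveal the germ of $F_S$ at the query, such as higher-order oracles.

### 3.2 Upper bounds

**Theorem 3.3.** *Assume $(\kappa,\mu)$-growth. Run projected GD from the origin for $2n^2$ steps, with a suitable step size depending on $n,\kappa,\mu$, and average the second half of the iterates. The expected excess risk is $O(1/n)$ if $\kappa<2$, $O(\log n/n)$ if $\kappa=2$, and $O(n^{-\kappa/(2\kappa-2)})$ if $\kappa>2$.*

**Theorem 3.4.** *Assume $(\kappa,\mu)$-growth, and let $w_\lambda$ minimize $F_S(w)+\frac\lambda2\|w\|^2$ over $\mathcal W$. If $\kappa>1$, then for a suitable $\lambda=\Theta(\log n/\sqrt n)$,*
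$$\mathbb EF(w_\lambda)-F(w^\star)=O\Big((\log^2n/n)^{1/(4\kappa-4)}\Big).$$
*If $\kappa=1$ and $\lambda=\mu/2$, the expected excess risk is $O(e^{-\mu\sqrt n/36})$.*

Regularized GD approximates $w_\lambda$ to distance $O(1/(\lambda\sqrt T))$ [7]. These rates are therefore attained by a full-batch method whose number of queries does not depend on $d$.

## 4 Constructions and Proof Overview

We first describe the ideas informally.

**Trapping the learner.** Each sample $S$ determines a subspace $V_S$. Near $V_S$, and after moving in generic orthogonal directions, the empirical risk depends only on the projection onto $V_S$ and the distance from it. The learner therefore discovers nothing beyond $V_S$. Points of $V_S$ that are close to $w^\star$ have a component of order $r$ along a vector $e_S$. This component is free for the examples in $S$ and costs $\Omega(r)$ for a fresh example.

**Convexity and the rate $1/n$.** The loss of $z$ cannot depend on $S$, so it is roughly a maximum of affine functions over all samples containing $z$. A slope $-re_S$ moves the learner along $+e_S$. That move lowers the affine function belonging to $S$, so the function of a competing sample $S'$ would take over.

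We prevent this by writing $e_S$ as an average of per-example vectors, called *readers*. The reader of $z$ has the same inner product with $e_{S'}$ for every $S'\ni z$. Readers have norm $O(n)$, which permits $r\approx1/n$. Under quadratic growth, the effect accumulates over $\log n$ scales.

**Preventing the learner from splitting the batch.** At a kink of a polyhedral loss, a tiny perturbation can make different examples switch slopes at different points. This could expose individual gradients. We smooth the loss at a scale proportional to the distance from $V_S$, and then linearize its dependence on the individual example. The linear terms cancel exactly in $F_S$.

### 4.1 The Construction

Fix $\kappa\in(1,2]$, let $n$ be large, and set
$$\beta=\frac1{\kappa-1},\qquad\delta=n^{-(\beta+1)/2},\qquad\text{so that }(\sqrt n\,\delta)^\kappa=\delta.$$
Let $D$ be uniform on $\mathcal Z=[N]$, where $N=\lceil n^3/\delta^2\rceil$. From now on $S,S'$ denote $n$-element subsets of $\mathcal Z$, and $m=|S\setminus S'|$.

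We work in a Euclidean space $H$ that is an orthogonal sum of three kinds of parts. Superscripts indicate blocks.

* The span of orthonormal vectors $j_0,\dots,j_L$.
* *Key blocks*, each with an orthonormal basis $(k_z)_{z\in\mathcal Z}$. Put $\bar k_S=\frac1n\sum_{z\in S}k_z$. Then $\langle\bar k_{S'},\bar k_S\rangle=(n-m)/n^2$, and $\langle k_z,\bar k_S\rangle=1/n$ for $z\in S$.
* *Feature blocks*, each with one coordinate for every $B\subseteq\mathcal Z$ with $1\le|B|\le n$. We call $|B|$ the *degree* of the coordinate.

Take weights $0<\omega_k\le1/\sqrt{kn}$ for $k\in[n]$, with equality for $k\ge n/2$ and with $\omega_{k+1}\ge\omega_k/2$. Their tails $W_k=\sum_{i\ge k}\omega_i$ satisfy $W_{k+1}\le2(n-k)/n$ for $0\le k\le n$. In a feature block define
$$e_S(B)=a_{|B|}\,\mathbf 1[B\subseteq S],\qquad a_k^2=\omega_k\Big/\binom nk .$$
Thus $\|e_S\|^2=W_1\le2$.

**Lemma 4.1 (readers).** *For each cutoff $k_0\in[n]$ there are vectors $\hat e_{S,z}$, $z\in S$, whose average is $e_S$, such that for $z\in S\cap S'$,*
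$$0\le W_1-\langle\hat e_{S',z},e_S\rangle\le\frac{2(k_0-1)m}{n-1},\qquad\|\hat e_{S,z}\|^2\le2+8\sum_{k\ge k_0}\frac n{k\omega_k}.$$

The proof is in Appendix B.

Let $\Theta$ multiply feature coordinates of degree $k$ by $\sqrt{k/(2n)}$ and annihilate the rest of $H$. Note that $\|\Theta e_S\|\ge1/3$. Let $\mathcal C$ be the convex set of vectors, supported on the feature blocks, whose part of degree at most $k$ has squared norm at most $(k/n)^\beta$ for every $k\in[n]$.

**Definition 4.2.** An *$\varepsilon$-trap* consists of

* linear isometries $J_S:\mathbb R^{L+1}\to H$, with ranges $V_S$;
* linear maps $G_{S,z}:\mathbb R^{L'}\to H$ for $z\in S$, where $L,L'<n$;
* a family of $O(1)$-Lipschitz affine functions on $\mathbb R^{L+1}\times\mathbb R^{L'}$, called *pieces*, which includes the zero function.

Write $\Psi$ for the supremum of the pieces, $\psi(\tau)=\Psi(\tau,0)$, and $A_{S,z}w=(J_S^\top w,G_{S,z}^\top w)$. We require the following.

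**(T1)** $\|G_{S,z}\|=O(1)$, $G_{S,z}^\top J_S=0$, and $\sum_{z\in S}G_{S,z}=0$.

**(T2)** For $z\in S\cap S'$, $w\in V_S$ with $\|w\|\le3$, and every piece $p$,
$$p(A_{S',z}w)\le\max\{p(A_{S,z}w),\ \tfrac34\Psi(A_{S,z}w)\}.$$

**(T3)** There are a constant $c_0>0$ and a piece $p_0$ such that $\Psi=p_0\ge c_0$ on the ball of radius $c_0$ about the origin, and $p_0\circ A_{S,z}$ does not depend on $S$.

**(T4)** $\operatorname{dist}(w,V_{S'})\ge n^{-O(1)}\|w\|$ for $w\in V_S$ and $S'\ne S$.

**(T5)** There is $\tau^\circ$ with $\psi(\tau^\circ)=0$ and $\|\tau-\tau^\circ\|^\kappa=O(\psi(\tau)+\delta)$ for $\|\tau\|\le1$.

**(T6)** In each feature block, $J_S\tau$ is a multiple of $e_S$. In key block $0$ it equals $s_0(\tau)\,n\delta\,\bar k^0_S$, where $s_0$ is linear, of norm $O(1)$, and $s_0(\tau^\circ)\in[\frac12,1]$. Moreover,
$$J_S\tau^\circ\in w^\circ+s_0(\tau^\circ)\,n\delta\,\bar k^0_S+\mathcal C$$
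for a fixed $w^\circ\in\operatorname{span}(j_0,\dots,j_L)$ with $\|w^\circ\|\le1-1/n$.

**(T7)** $\|w-w^\circ\|^\kappa+\|\Theta w\|=\Omega(\varepsilon)$ for all $w\in V_S$.

The main condition is (T2), which says that a competing sample cannot take over.

**Proposition 4.3.** *Suppose an $\varepsilon$-trap exists for all large $n$, with $\varepsilon\ge n^{-O(1)}$. Then the conclusion of Theorem 3.1 holds for this $\kappa$, with $c\,\varepsilon$ in place of $c\,n^{-\alpha}$.*

## 5 Discussion

**Stability as a barrier.** The proof of Theorem 3.3 charges GD its stability term $\eta T/n$. For $5/4<\kappa\le2$, our lower bounds show that no full-batch method can improve on the resulting rate. This holds even though the problems themselves can be learned faster.

**The role of regularization.** Regularization cannot close the gap to SGD for any $\kappa\in(1,2]$. It does achieve the optimal full-batch exponent for $\kappa\le5/4$. We do not know whether unregularized GD does too.

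**Open questions.** Our lower bounds concern oracle access. They do not cover a learner that can inspect $F_S$ everywhere at once. The population risk in Theorem 3.2 has quadratic growth, and we leave open whether the logarithm persists when it is strongly convex. We have not optimized the dimension or the dependence on $\mu$. For $\kappa\le5/4$ we determine the exponent only, and the constant $\mu$ in the lower bound depends on $\alpha$.

## 6 Proofs

### 6.1 Proof of Theorem 3.1

On the unit ball, growth with one exponent implies growth with any larger exponent, up to a constant. If $\kappa>4/3$ we may therefore replace it by $4/3$. So assume $3\le\beta<4\alpha$. By Proposition 4.3, it suffices to construct an $r$-trap with $r=n^{-\alpha}$.

**Parameters.** Fix a constant $L\ge2$ with $\beta(1+1/L)<4\alpha$. For $i\in[L]$ let
$$x_i=n^{-(i-1)/(2L)},\qquad\rho_i=n^{-i\beta/(2L)},\qquad K_i=\lceil x_i\sqrt n\,\rceil,\qquad b_i=1/x_i.$$
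Also let $b_0=n\delta$ and $\rho_0=1$. Then $b_0\le b_1\le\dots\le b_L\le\sqrt n$. Since $x_i\ge n^{-1/2}$ and $\beta\ge3$,
$$\frac{b_i^2\rho_i/n}{r^2K_i}\ \ge\ \tfrac12\,x_i^{\beta-3}\,n^{2\alpha-3/2-\beta/(2L)}\ \ge\ \tfrac12\,n^{2\alpha-\beta/2-\beta/(2L)}\ \to\ \infty.\tag{1}$$

Use one feature block, with weights $\omega_k=\min\{(kn)^{-1/2},\ k^{\beta-1}/(r^2n^\beta)\}$. By Lemma 4.1, the readers with cutoff $K_i$ satisfy
$$x_i^2r^2\|\hat e_{S,z}\|^2=O\big(r^2n^2+x_i^2r^4n^{\beta+1}K_i^{1-\beta}\big)=O(1).\tag{2}$$
Here we used $rn\le1$, $r^4n^\beta\le1$ and $x_i^2n\le K_i^{\beta-1}$.

**The trap.** Let $V_S$ be spanned by
$$u_l=j_l+b_l\bar k^l_S+re_S,\qquad l=0,\dots,L.$$
Their Gram matrix does not depend on $S$, and its eigenvalues lie in $[1,3]$. If $U$ has columns $u_l$, take $J_S=U(U^\top U)^{-1/2}$. Define $\tau^\circ$ by $J_S\tau^\circ=u_0/2$, and let $w^\circ=j_0/2$.

For $w=\sum_ls_lu_l$, put $Y_l=\langle u_l,w-u_0/2\rangle$. On $V_S$, the nonzero pieces are
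$$\pm x_i(Y_l-Y_i)\quad(0\le l<i\le L),\qquad\qquad x_i(\pm Y_l-\rho_i)\quad(1\le i\le l\le L).$$
Each has a slope in $V_S$, from which we form a per-example slope. In the first family, replace each $\bar k_S$ by $k_z$. In the second, replace $e_S$ by its reader with cutoff $K_i$.

The per-example slopes have norm $O(1)$, by $x_ib_l\le1$ for $l\le i$ and by (2). Each differs from the original slope by a vector that is orthogonal to $V_S$ and averages to zero over $z\in S$. Use these differences as the columns of $G_{S,z}$, and add to each piece its own coordinate of $\mathbb R^{L'}$. Then (T1) holds, and the slope of $p\circ A_{S,z}$ is the per-example slope of $p$.

**Condition (T2).** In the first family, $p\circ A_{S,z}$ does not depend on $S$, so there is nothing to check. In the second, Lemma 4.1 gives
$$p(A_{S',z}w)-p(A_{S,z}w)=x_i\,\frac mn\Big(\mp\frac{b_l^2}n\,s_l+O(r^2K_i)\Big).$$
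If $\pm s_l\ge\rho_i/4$, this is nonpositive by (1) and $b_l\ge b_i$. Otherwise
$$p(A_{S',z}w)=x_i\Big(\pm\Big(1+\frac{b_l^2(n-m)}{n^2}\Big)s_l-\rho_i+O(r^2K_i)\Big)\le0,$$
because the coefficient in parentheses lies in $[1,2]$ and $r^2K_i=o(\rho_i)$ by (1).

**Conditions (T3) and (T4).** At the origin, the piece $Y_1-Y_0$ equals $\frac12+o(1)$ and every other piece is at most $o(1)$. This piece is in the first family, which gives (T3). For (T4), pick $z\in S\setminus S'$. The $k_z^l$-coordinate of $w$ is $b_ls_l/n$, where $b_l/n\ge\delta$, and this coordinate vanishes on $V_{S'}$.

**Condition (T5).** All pieces are nonpositive at $\tau^\circ$. Let $R=\max_l|Y_l|$, so that $\|\tau-\tau^\circ\|=O(R)$. The pieces of level $i$ give $R\le2\psi/x_i+\rho_i$.

If $R\le2\rho_L$, then $R^\kappa=O(\delta)$. Otherwise take the least $i\ge1$ with $R>2\rho_i$. Then $\psi\ge x_iR/4$ and $R=O(\rho_{i-1})=O(x_i^\beta)$. Hence $\psi=\Omega(R^{1+1/\beta})=\Omega(R^\kappa)$.

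**Conditions (T6) and (T7).** The weights satisfy $r^2\sum_{i\le k}\omega_i\le(k/n)^\beta$, which gives (T6). For (T7), either $\|w-w^\circ\|\ge1/(4L+4)$, or $\sum_ls_l\ge1/4$ and so $\|\Theta w\|\ge r/12$. ∎

### 6.2 Proof of Theorem 3.2

Here $\beta=1$ and $\delta=1/n$. We construct a $(\log n/n)$-trap.

**The trap.** Let $\omega_k=(kn)^{-1/2}$ and use readers with cutoff $1$. They have norm $O(n)$, and $\langle\hat e_{S',z},e_S\rangle=W_1$ for $z\in S\cap S'$. Set $c=1/400$ and
$$L=\lfloor\tfrac14\log_2n\rfloor,\qquad\rho_i=2^{-i}n^{-1/4}\quad(i\in\mathbb Z),\qquad\epsilon_i=\frac{c\sqrt i}{n\rho_i}\quad(i\in[L]).$$
Note that $n^{-1/2}\le\rho_L\le2n^{-1/2}$. The columns of $J_S$ are
$$\sqrt{1-1/n}\;j_0+\bar k^0_S\qquad\text{and}\qquad\sqrt{1-W_1\epsilon_i^2}\;j_i+\epsilon_ie^i_S\quad(i\in[L]).$$
The columns of $G_{S,z}$ are $k^0_z-\bar k^0_S$ and $(\hat e^{\,i}_{S,z}-e^i_S)/n$. They lie in different blocks, so (T1) holds.

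Let $\tau^\circ=(1-n^{-1/4},\rho_1,\dots,\rho_L)$ and $y=\tau-\tau^\circ$. As functions of $(\tau,\zeta)$, the nonzero pieces are

* (a) $\pm(y_0+\zeta_0)$;
* (b) $\pm\tau_i-2\rho_i$, for $i\in[L]$;
* (c) $\rho_l(\langle x,y\rangle-\rho_l)-\zeta_0-l^{-1/2}\sum_{i=1}^l\zeta_i$, for $l\in[L]$ and unit vectors $x$ supported on $\{1,\dots,l\}$.

Let $l\le L$ be any integer with $\rho_l\le1/(1+\sqrt L)$. Bound $y_0$ using (a), coordinates $1,\dots,l$ using (c), and the remaining coordinates using (b). This gives
$$\|y\|\le\psi+(\psi/\rho_l+\rho_l)+(\sqrt L\,\psi+2\rho_l)\le2\psi/\rho_l+3\rho_l.\tag{3}$$

**Condition (T2).** Let $S'\ne S$ and $q=W_1-\langle e_{S'},e_S\rangle\in[0,2]$. Then $A_{S',z}J_S\tau=(\tau',\zeta')$, where
$$\tau_0'=\tau_0(1-m/n^2),\qquad\zeta_0'=\tau_0m/n^2,\qquad\tau_i'=\tau_i(1-q\epsilon_i^2),\qquad\zeta_i'=q\epsilon_i\tau_i/n.$$
Pieces (a) are unchanged. A piece (b) either does not increase or remains negative.

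For a piece (c), put $t=\|y\|/\rho_l$. Its change $E$ satisfies
$$\begin{aligned}n^2E&=-qn^2\rho_l\sum_{i=1}^lx_i\epsilon_i^2\tau_i-\frac{qn}{\sqrt l}\sum_{i=1}^l\epsilon_i\tau_i-m\tau_0\\&\le q\big[c^2l(2+t)-cl/2+2ct\big]-m\tau_0.\end{aligned}$$
We substituted $\tau_i=\rho_i+y_i$ and used Cauchy–Schwarz, $\sum_{i\le l}\sqrt i\ge l^{3/2}/2$, and $\sum_{i\le l}\rho_i^{-2}\le4\rho_l^{-2}$.

If $t\le48$, then $\tau_0\ge1/2$ and the bracket is at most $96c<1/4$. So $E\le0$.

If $t>48$, then $E\le O(Lt/n^2)+\|y\|/n=o(\rho_l\|y\|)$. The new value of the piece is then at most $\frac32\rho_l\|y\|$. Applying (3) at level $l-3$ gives $\psi\ge4\rho_l(\|y\|-24\rho_l)\ge2\rho_l\|y\|$. So the new value is at most $\frac34\psi$.

**Conditions (T3) and (T4).** At the origin, $-(y_0+\zeta_0)=1-o(1)$ and the other pieces are at most $o(1)$. Composed with $A_{S,z}$, this piece has slope $-\sqrt{1-1/n}\,j_0-k_z^0$, which gives (T3). Condition (T4) follows as before, from the coordinates indexed by a single $z\in S\setminus S'$.

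**Condition (T5).** All pieces are nonpositive at $\tau^\circ$. There are three cases.

* If $\|y\|\le12\rho_L$, then $\|y\|^2=O(\delta)$.
* If $12\rho_L<\|y\|\le1/L$, apply (3) with $6\rho_l\le\|y\|<12\rho_l$. This gives $\psi\ge\|y\|^2/48$.
* If $\|y\|>1/L$, use $\|\tau\|\le1$ to get $\|\tau-(1,0,\dots,0)\|^2\le2(1-\tau_0)\le2\psi+2n^{-1/4}$. Again $\psi=\Omega(\|y\|^2)$.

**Conditions (T6) and (T7).** Let $w^\circ$ be the projection of $J_S\tau^\circ$ onto the span of the $j_l$. The feature part of $J_S\tau^\circ$ has squared norm $O(L^2/n^2)$, which is below $1/n$. This gives (T6).

For (T7), note that $\|J_S\tau-w^\circ\|\ge\|y\|/2$. If $\|y\|\ge\rho_{\lfloor L/2\rfloor}/2$, then $\|y\|^2=\Omega(n^{-3/4})$. Otherwise $\tau_i\ge\rho_i/2$ for all $1\le i\le L/2$, and
$$\|\Theta J_S\tau\|\ge\frac c{6n}\Big(\sum_{i\le L/2}i\Big)^{1/2}=\Omega(\log n/n).\qquad∎$$

### 6.3 Proof of Proposition 4.3

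We use parameters $\min\{\delta,\varepsilon\}\gg\sigma\gg\nu\gg\gamma$. Each of $\sigma,\nu,\gamma$ is a fixed inverse power of $n$, chosen small enough given its predecessors. We write $O^*(\gamma)$ for a quantity bounded by $\gamma$ times a fixed polynomial in $n/\nu$. The loss we build is $O(1)$-Lipschitz, and we rescale it at the end.

#### Step 1: A penalty for fresh examples

We construct a number $\pi^\circ$, vectors $\ell_z$ of norm $O(1)$ and mean zero, and convex functions $P_z\ge0$ with $P_z(0)=0$. They satisfy
$$\mathbb E_zP_z(x)=\Omega(\|x\|^\kappa+\|\Theta x\|)\qquad\text{for }\|x\|\le3,\tag{4}$$
$$\Psi(A_{S,z}w^\circ)\le\pi^\circ-\delta\qquad\text{for }z\in S,\tag{5}$$
$$\pi^\circ+\langle\ell_z,x\rangle+P_z(x)\le\psi(\tau)-\delta\qquad\text{for }x=J_S\tau-w^\circ,\ z\in S,\ \|\tau\|\le1.\tag{6}$$

For each feature block and each set $B\not\ni z$ of size $k$, define
$$(R_zx)(B)=\frac{a_{k+1}x(B)-a_kx(B\cup\{z\})}{\max\{a_k,a_{k+1}\}}\quad(k<n),\qquad(R_zx)(B)=x(B)\quad(k=n).$$
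Then $\|R_z\|\le2$, and $R_ze_S=0$ whenever $z\in S$. For a small constant $\mu_0$, put
$$P_z(x)=\|R_zx\|+\mu_0\operatorname{dist}(x,\mathcal C)^\kappa.$$
On the ball of radius $3$, these functions are $C_1$-Lipschitz for a constant $C_1\ge1$.

*Proof of (4).* The coefficient of $x(B)$ in $R_z$ is at least $\sqrt{k/(2n)}$. Hence $\|R_zx\|\ge\|\Theta x\|-2\|x^z\|$, where $x^z$ is the restriction of $x$ to feature coordinates containing $z$. Since $\mathbb E_z\|x^z\|^2=(2n/N)\|\Theta x\|^2$, we get $\mathbb E_z\|R_zx\|\ge\|\Theta x\|/2$.

If $\operatorname{dist}(x,\mathcal C)\ge\|x\|/4$, this proves (4). Otherwise let $p=(\|x\|/4)^{2/\beta}$. By the definition of $\mathcal C$, the feature coordinates of degree above $pn$ carry norm at least $\|x\|/2$. So $\|\Theta x\|\ge\sqrt{p/2}\,\|x\|/2=\Omega(\|x\|^\kappa)$.

*Proof of (5).* By (T2) and (T5), $\Psi(A_{S,z}J_{S'}\tau^\circ)=0$ for every $S'\ni z$. Average $J_{S'}\tau^\circ$ over at least $\delta^{-2}$ sets $S'$ that pairwise intersect only in $z$. By (T6), the vectors $J_{S'}\tau^\circ-w^\circ$ have norm at most $2\delta$ on the coordinates indexed by $z$ alone. Their remaining parts are bounded and mutually orthogonal.

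The average is therefore within $O(\delta)$ of $w^\circ$. Since $\Psi$ is convex and Lipschitz, (5) holds with $\pi^\circ=C_2\delta$ for a constant $C_2$.

*Proof of (6).* Let $\ell_z=-C_3(k_z^0-\mathbb E_{z'}k^0_{z'})$ and $R=\|\tau-\tau^\circ\|$. By (T6),
$$\langle\ell_z,x\rangle\le-C_3\delta/3+O(C_3\delta R),\qquad P_z(x)\le\mu_0(R+\sqrt n\,\delta)^\kappa\le2\mu_0(R^\kappa+\delta).$$
Young's inequality bounds the term $O(C_3\delta R)$ by $\mu_0R^\kappa+o(\delta)$. By (T5), we can choose $\mu_0$ so that $3\mu_0R^\kappa\le\psi(\tau)+\delta$. A large constant $C_3$ then gives (6).

#### Step 2: Smoothing

Let $C_0\ge1$ bound the slopes of the pieces, and let $c_1$ be a small constant. For $t>0$, define the Moreau envelope
$$\Phi_0(a,t)=\min_u\Big\{\max\{\Psi(a+u),\,8C_0^2c_1t\}+\frac{\|u\|^2}{2c_1t}\Big\}.$$
It is jointly convex and $C_0$-Lipschitz in $a$, and $|\Phi_0(a,t)-\Psi(a)|=O(t)$. By convexity it is also $O(1)$-Lipschitz in $t$. Its gradient in $a$ is $1/(c_1t)$-Lipschitz, and the minimizing $u$ has norm at most $C_0c_1t$. By (T3), for $\|a\|\le c_0/2$ and $t\le4$ it equals $p_0(a)$ minus a constant multiple of $t$.

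We claim that
$$\Phi_0(A_{S',z}J_S\tau,t)\le\Phi_0((\tau,0),t)\qquad\text{for }z\in S\cap S',\ \|\tau\|\le3.\tag{7}$$
Write $a=(\tau,0)$ and $a'=A_{S',z}J_S\tau$, and let $u$ be optimal for $a$. By (T2), every piece satisfies either $p(a'+u)\le p(a+u)$ or
$$p(a'+u)\le\tfrac34\Psi(a+u)+2C_0\|u\|\le\max\{\Psi(a+u),\,8C_0^2c_1t\}.$$
Using the same $u$ for $a'$ proves (7).

Fix a large constant $K$. Obtain $\Phi$ by convolving $\Phi_0(a,t)+Kt$ with a smooth symmetric product kernel supported in a ball of radius $\nu$. For $t\ge\sigma$, the function $\Phi$ has the following properties.

* It is convex, $O(1)$-Lipschitz, and within $O(\nu)$ of $\Phi_0+Kt$.
* It satisfies $\partial_t\Phi\ge K/2$ and $\nabla_a^2\Phi\preceq\frac2{c_1t}I$.
* Its derivatives of orders one to four are bounded by a polynomial in $n/\nu$.

#### Step 3: Embedding

Let $\mathcal A$ be the union of the spaces $V_S$, the ranges of the $G_{S,z}$, and the lines through $w^\circ$ and the $\ell_z$. It consists of $e^{O(n\log n)}$ subspaces of dimension at most $n$.

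Let $\Gamma:H\to\mathbb R^d$ have independent $\mathcal N(0,1/d)$ entries. Call $\Gamma$ *good* if
$$|\langle\Gamma a,\Gamma a'\rangle-\langle a,a'\rangle|\le\gamma\qquad\text{for all unit }a,a'\in\mathcal A.$$
Apply the Johnson–Lindenstrauss bound to orthonormal bases of these subspaces, with accuracy $\gamma/n$. It shows that $\Gamma$ is good with probability at least $0.9$ when $d\ge n^C$ and $C$ is large. Fix a good $\Gamma$ until Step 7.

Let $\Pi_S$ be the orthogonal projection onto $\Gamma V_S$. For $w\in\mathbb R^d$, write
$$\tau=J_S^\top\Gamma^\top w,\qquad\zeta_z=G_{S,z}^\top\Gamma^\top w,\qquad v=\Pi_Sw,\qquad\xi=w-v.$$
Define the open convex set
$$\Omega_S=\{w:\ \|w\|<2,\ \ |\langle w,\Gamma(I-J_SJ_S^\top)a\rangle|<\gamma\text{ for all unit }a\in\mathcal A\}.$$
On $\Omega_S$ we have $v=\Gamma J_S\hat\tau$ with $\|\hat\tau-\tau\|=O(\gamma)$. For unit $a\in\mathcal A$, we also have
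$$\langle w,\Gamma a\rangle=\langle J_S\tau,a\rangle+O(\gamma),\qquad\langle\xi,\Gamma a\rangle=O(\gamma),\qquad\|\zeta_z\|=O(\gamma).\tag{8}$$

The smoothing scale is the convex function
$$t_S(w)=\max\{\langle g,w\rangle+g_0\sigma:\ \|g\|^2+g_0^2\le1,\ \|\Pi_Sg\|\le\sigma\}.$$
Put $h=\sqrt{\|\xi\|^2+\sigma^2}$. Then $t_S\ge h$, and explicitly
$$t_S(w)=\begin{cases}\sqrt{\|w\|^2+\sigma^2}&\text{if }\|v\|\le\sigma\sqrt{\|w\|^2+\sigma^2},\\ \sigma\|v\|+\sqrt{1-\sigma^2}\,h&\text{otherwise.}\end{cases}$$
The maximizer is unique, so $t_S$ is differentiable. The component of the maximizing $g$ orthogonal to $\Gamma V_S$ is $\xi/h$ times a number in $[0,1]$.

For $z\in S$, define the *local loss* on $\Omega_S$ by
$$\varphi_{S,z}(w)=\Phi(\tau,0,t_S(w))+\langle\nabla_\zeta\Phi(\tau,0,t_S(w)),\zeta_z\rangle+\sigma\|w\|^2.$$
By (T1), $\sum_{z\in S}\zeta_z=0$. Therefore
$$\frac1n\sum_{z\in S}\varphi_{S,z}(w)=\Phi(\tau,0,t_S(w))+\sigma\|w\|^2=:\widehat F_S(w).\tag{9}$$
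The function $\widehat F_S$ depends on $\Gamma$ only through $\Gamma J_S$.

#### Step 4: The local losses are convex

It suffices to check convexity locally. Where $\|\tau\|<c_0/4$, the function $\Phi$ is affine, and for a constant $K'>0$,
$$\varphi_{S,z}(w)=p_0(A_{S,z}\Gamma^\top w)+K't_S(w)+\sigma\|w\|^2.\tag{10}$$
This is convex.

Where $\|\tau\|>c_0/8$, the second formula for $t_S$ applies. Write
$$\varphi_{S,z}(w)=\Phi(\tau,\zeta_z,t_S(w))+\sigma\|w\|^2-\mathrm{Rem}(\tau,\zeta_z,t_S(w)),\tag{11}$$
where $\mathrm{Rem}$ is the first-order Taylor remainder of $\Phi$ in $\zeta$. By (8), $\mathrm{Rem}$ and its gradient are $O^*(\gamma)$. Up to $O^*(\gamma)$, its Hessian consists of the single block $\nabla^2_\zeta\Phi$.

For a unit direction $\Delta$, let $\Delta'=(I-\Pi_S)\Delta-\langle\xi,\Delta\rangle\xi/h^2$. Then
$$\nabla^2t_S[\Delta,\Delta]\ge\frac{\|(I-\Pi_S)\Delta\|^2-\langle\xi,\Delta\rangle^2/h^2}{2h}\ge\frac{\|\Delta'\|^2}{2h}.$$
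By (T1), goodness and (8), $\|G_{S,z}^\top\Gamma^\top\Delta\|\le O(\|\Delta'\|)+O^*(\gamma)$. Combining these bounds,
$$\nabla^2\varphi_{S,z}[\Delta,\Delta]\ge\frac K2\cdot\frac{\|\Delta'\|^2}{2h}-O\Big(\frac{\|\Delta'\|^2}{c_1t_S}\Big)+2\sigma-O^*(\gamma).$$
The constant in the second term does not depend on $K$, and $t_S\ge h$. So the right side is positive for large $K$.

#### Step 5: Gluing the local losses

Let $\Lambda$ be the tangent plane of $\varphi_{S,z}$ at $w\in\Omega_S$. We show that $\Lambda(w')\le\varphi_{S',z}(w')$ for all $S'\ni z$ and $w'\in\Omega_{S'}$. Step 4 covers $S'=S$, so assume $S'\ne S$, and put $\tau'=J_{S'}^\top\Gamma^\top w'$.

Suppose first that $\|\tau\|,\|\tau'\|<\sigma^2/2$. Near the two points, both local losses are given by (10) with the first formula for the smoothing scale. By (T3) they are the same convex function, so the claim holds.

Otherwise, (8) gives
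$$\langle w-w',\Gamma(J_S\tau-J_{S'}\tau')\rangle=\|J_S\tau-J_{S'}\tau'\|^2+O(\gamma),$$
and (T4) yields $\|w-w'\|\ge n^{-O(1)}\sigma^4$.

The tangent plane of $t_S$ at $w$ is $\langle g,\cdot\rangle+g_0\sigma$, where $(g,g_0)$ is the maximizer. By (8), $\|\Pi_{S'}g\|\le\sigma+O^*(\gamma)$. So $(g,g_0)$ is within $O^*(\gamma)$ of a feasible point for $t_{S'}$, and this plane is at most $t_{S'}(w')+O^*(\gamma)$ at $w'$. Since $\Phi$ is convex and increasing in $t$, (11) gives
$$\Lambda(w')\le\Phi(A_{S,z}\Gamma^\top w',t_{S'}(w'))+\sigma\|w'\|^2-\sigma\|w-w'\|^2+O^*(\gamma).\tag{12}$$
By (8), $A_{S,z}\Gamma^\top w'$ is within $O(\gamma)$ of $A_{S,z}J_{S'}\tau'$. Now apply (7) with $S$ and $S'$ exchanged:
$$\Lambda(w')\le\varphi_{S',z}(w')+O(\nu)-\sigma\|w-w'\|^2\le\varphi_{S',z}(w').$$

Let $\bar\varphi_z$ be the supremum of all these tangent planes, over $S\ni z$ and $w\in\Omega_S$. It is convex and $O(1)$-Lipschitz on $\mathbb R^d$, and it agrees with $\varphi_{S,z}$ on $\Omega_S$ for every $S\ni z$.

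Put $w^\star=\Gamma w^\circ$, which lies in $\mathcal W$. By (8), $\langle g,w^\star\rangle+g_0\sigma\le3\sigma$. The argument for (12), together with (5), therefore gives
$$\bar\varphi_z(w^\star)\le\max_{S\ni z}\Psi(A_{S,z}w^\circ)+O(\sigma)\le\pi^\circ.\tag{13}$$

#### Step 6: The loss

Let $\mathcal K$ be the convex hull of $0$ and all vectors $J_S\tau-w^\circ$ with $\|\tau\|\le2$. By bilinearity, $\Gamma$ preserves squared distances in $\mathcal K$ up to $O(\gamma)$. Define
$$\widetilde P_z(y)=\max\Big\{\sigma\|y\|,\ \min_{x\in\mathcal K}\big[P_z(x)+3C_1\|y-\Gamma x\|\big]\Big\},$$
$$f(w;z)=\max\Big\{\bar\varphi_z(w),\ \pi^\circ+\langle\Gamma\ell_z,w-w^\star\rangle+\widetilde P_z(w-w^\star)\Big\}.$$
This loss is convex and $O(1)$-Lipschitz. By (13), $F(w^\star)=\pi^\circ$. Since $\mathbb E_z\ell_z=0$,
$$F(w)-F(w^\star)\ge\mathbb E_z\widetilde P_z(w-w^\star).\tag{14}$$
We verify three properties. Throughout, $w\in\mathcal W$ and $y=w-w^\star$.

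*Growth.* Let $x^*\in\mathcal K$ minimize $\|y-\Gamma x\|$. Every $x\in\mathcal K$ satisfies $\|x-x^*\|\le2\|y-\Gamma x\|+O(\sqrt\gamma)$. Hence
$$\widetilde P_z(y)\ge P_z(x^*)+\|y-\Gamma x^*\|-O(\sqrt\gamma).$$
By (4), the expectation of the right side is at least $\Omega(\|y\|^\kappa)-O(\sqrt\gamma)$. The error is negligible when $\|y\|\ge\sigma^\beta$. For smaller $y$, we have $\widetilde P_z(y)\ge\sigma\|y\|\ge\|y\|^\kappa$. So by (14), $F$ has $(\kappa,\Omega(1))$-growth.

*The empirical risk on $\Omega_S$.* Let $w\in\Omega_S$ and $z\in S$. Then $y=\Gamma x+\xi$, where $x=J_S\hat\tau-w^\circ\in\mathcal K$ and $\|\hat\tau\|\le1+O(\gamma)$. By (6) and Lipschitz continuity, the second term in the definition of $f$ is at most
$$\psi(\tau)-\delta+3C_1\|\xi\|+O(\sigma).$$
The first term is at least $\psi(\tau)+K\|\xi\|/2-O(\nu)$, which is strictly larger when $K\ge6C_1$. Thus $f(\cdot\,;z)=\varphi_{S,z}$ near $w$. By (9), $F_S=\widehat F_S$ near $w$.

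*The population risk on $\Omega_S$.* Take $x$ as in the previous paragraph. By (8) and goodness, $\|y-\Gamma x'\|^2\ge\|x-x'\|^2-O(\gamma)$ for all $x'\in\mathcal K$. Hence $\widetilde P_z(y)\ge P_z(x)-O(\sqrt\gamma)$ for every $z\in\mathcal Z$. Now (14), (4) and (T7) give
$$F(w)-F(w^\star)=\Omega(\varepsilon)\qquad\text{for all }w\in\Omega_S\cap\mathcal W.\tag{15}$$

#### Step 7: The learner never leaves $\Omega_S$

Now draw $\Gamma$ at random. With probability at least $0.9$, the sample consists of $n$ distinct points. Condition on such a sample $S$, on the randomness of the method, and on $\Gamma J_S$.

Run the method with $\widehat F_S$ in place of $F_S$. Its $T$ queries and its output are then fixed, while $\Gamma(I-J_SJ_S^\top)$ is independent of everything we conditioned on. For each of these points $w$ and each unit $a$, the variable $\langle w,\Gamma(I-J_SJ_S^\top)a\rangle$ is a centered Gaussian of variance at most $1/d$. By a union bound over orthonormal bases of the subspaces in $\mathcal A$, all $T+1$ points lie in $\Omega_S$ except with probability
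$$(T+1)\,e^{O(n\log n)}\,e^{-d\gamma^2/(2n^2)}.$$
This is at most $0.1$ when $d\ge n^C\log(2T)$ and $C$ is large.

If $\Gamma$ is also good, then Step 6 and induction on the queries show that the true run coincides with the simulated one. So with probability at least $0.7$, $\Gamma$ is good and the output satisfies (15). By averaging, some fixed good $\Gamma$ has this property with probability at least $1/2$. Dividing $f$ by its Lipschitz constant completes the proof. ∎

## A Proofs of the Upper Bounds

Notation in this appendix is independent of Sections 4 and 6.

### A.1 Proof of Theorem 3.3

Let $\eta=\tau/n^2$. Here $\tau$ is a large constant times $1$ if $\kappa<2$, times $\log n$ if $\kappa=2$, and times $n^{(\kappa-2)/(2\kappa-2)}$ if $\kappa>2$. We show that the expected excess risk is $O(\tau/n)$.

By [3], replacing one example moves each iterate by at most $\Delta=14\tau/n$. Let $D_t=\mathbb E\|w_t-w^\star\|^2$ and $e_t=\mathbb EF(w_t)-F(w^\star)$. The one-step inequality for projected GD, stability, and $\eta\le\Delta$ give
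$$D_{t+1}\le D_t-2\eta e_t+3\eta\Delta.\tag{16}$$

Put $U_t=D_t-n\Delta^2$. The Efron–Stein inequality gives $\|\mathbb Ew_t-w^\star\|^2\ge U_t$. By Jensen's inequality and growth, $e_t\ge\mu\max\{U_t,0\}^{\kappa/2}$.

Let $u=\max\{\tau^2/n,(3\Delta/\mu)^{2/\kappa}\}$, which is $O(\tau^2/n)$ in all three cases. While $U_t\ge u$, (16) gives $U_{t+1}\le U_t-\eta\mu U_t^{\kappa/2}$. We have $U_0\le1$, and our choice of $\tau$ ensures
$$\int_u^1\frac{dv}{\mu v^{\kappa/2}}<\tau.$$
So $U_t$ falls below $u$ within $n^2$ steps, and afterwards it stays below $u+3\eta\Delta$. Hence $D_{n^2}=O(\tau^2/n)$.

Summing (16) over the next $n^2$ steps bounds the average of $e_t$ by $D_{n^2}/(2\tau)+\frac32\Delta=O(\tau/n)$. Convexity of $F$ completes the proof. ∎

### A.2 Proof of Theorem 3.4

Let $\lambda\le1$, $Y=w_\lambda-w^\star$, $b=\|\mathbb EY\|$ and $M=F(w^\star)-\mathbb EF_S(w_\lambda)$. Strong convexity of the regularized objective gives
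$$\lambda\|Y\|^2\le F_S(w^\star)-F_S(w_\lambda)-\lambda\langle w^\star,Y\rangle.$$
Taking expectations, $M\ge-\lambda b$ and $\mathbb E\|Y\|^2\le2B$, where $B=\max\{b,M/\lambda\}$. If $B=0$ we are done. We show that otherwise
$$\mu B^{\kappa-1}<2\lambda\qquad\text{or}\qquad\min\{B,2\}\le9e^{-\lambda\sqrt n/9}.\tag{17}$$

**The Doob martingale has large increments.** Let $Y_i=\mathbb E[Y\mid z_1,\dots,z_i]$, $\Delta_i=Y_i-Y_{i-1}$ and $a_i=\mathbb E\|Y_i\|\ge b$. Using in turn symmetry in the examples, Jensen's inequality, and the Lipschitz property,
$$F(w^\star)-M=\mathbb Ef(w_\lambda;z_i)\ge\mathbb Ef(w^\star+Y_i;z_i)\ge\mathbb EF(w^\star+Y_{i-1})-\mathbb E\|\Delta_i\|.$$
By growth, $\mathbb E\|\Delta_i\|\ge M+\mu a_{i-1}^\kappa$.

Suppose $\mu B^{\kappa-1}\ge2\lambda$. If $a_{i-1}\ge B$, this lower bound is at least $-\lambda b+2\lambda a_{i-1}\ge\lambda a_{i-1}$. If $a_{i-1}<B$, then $b<B$ and so $M=\lambda B$. In both cases,
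$$\mathbb E\|\Delta_i\|\ge\lambda\max\{B,a_{i-1}\}.\tag{18}$$

**Large increments force exponential growth.** Replace $B$ by $\min\{B,2\}$, which preserves (18). Put
$$[y]=\sqrt{B^2+\|y\|^2},\qquad\theta=\frac1{\ln(9/B)},\qquad V(y)=B^{-\theta}[y]^{1+\theta}.$$
For $\|y\|\le2$, we have $[y]\le V(y)\le e\,[y]$ and $\nabla^2V(y)\succeq(\theta/[y])I$. Taylor's theorem, the martingale property and Cauchy–Schwarz give
$$\mathbb EV(Y_i)-\mathbb EV(Y_{i-1})\ge\frac\theta2\,\mathbb E\frac{\|\Delta_i\|^2}{[Y_{i-1}]+\|\Delta_i\|}\ge\frac\theta2\cdot\frac{(\mathbb E\|\Delta_i\|)^2}{\mathbb E[Y_{i-1}]+\mathbb E\|\Delta_i\|}.$$
By (18), $\mathbb E\|\Delta_i\|\ge\frac\lambda2\mathbb E[Y_{i-1}]$. So the right side is at least $(\theta\lambda^2/33)\,\mathbb EV(Y_{i-1})$.

Since $B\le V\le9$, it follows that $(1+\theta\lambda^2/33)^n\le9/B$. Taking logarithms gives $\ln^2(9/B)\ge n\lambda^2/66$, which proves (17).

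**Conclusion.** The expected excess risk is at most $\mathbb E\|Y\|\le\sqrt{2\min\{B,2\}}$.

For $\kappa>1$, take $\lambda=9\ln n/((\kappa-1)\sqrt n)$. Both alternatives in (17) then give $\min\{B,2\}=O(\lambda^{1/(\kappa-1)})$, which yields the stated bound.

For $\kappa=1$ and $\lambda=\mu/2$, the first alternative is impossible, and the second yields the stated bound. ∎

## B Proof of Lemma 4.1

The reader is supported on subsets of $S$. For $B\subseteq S$ of size $k$, set $\hat e_{S,z}(B)=\theta_z(B)/a_k$, where
$$\theta_z(B)=\begin{cases}\omega_k\big/\binom nk&k<k_0,\\[2pt] W_k\big/\binom{n-1}{k-1}&k\ge k_0,\ z\in B,\\[2pt] -W_{k+1}\big/\binom{n-1}k&k\ge k_0,\ z\notin B.\end{cases}$$

**Average.** For $k\ge k_0$, the average of $\theta_z(B)$ over $z\in S$ is $(W_k-W_{k+1})/\binom nk=a_k^2$. For $k<k_0$, $\theta_z(B)=a_k^2$ by definition. So the readers average to $e_S$.

**Inner products.** We have $\langle\hat e_{S',z},e_S\rangle=\sum_{B\subseteq S\cap S'}\theta_z(B)$. When $z\notin B$ and $|B|\ge k_0$, the terms for $B$ and $B\cup\{z\}$ cancel. What remains is
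$$\sum_{k<k_0}\omega_k\frac{\binom{n-m}k}{\binom nk}+W_{k_0}\frac{\binom{n-m-1}{k_0-1}}{\binom{n-1}{k_0-1}}.$$
Each ratio is the probability that a random set of at most $k_0-1$ points, drawn from at least $n-1$ points, misses $m$ given points. It therefore lies between $1-(k_0-1)m/(n-1)$ and $1$. The weights sum to $W_1\le2$, which gives the first bound.

**Norm.** Summing over sets of each size, with the last term omitted for $k=n$,
$$\|\hat e_{S,z}\|^2=\sum_{k<k_0}\omega_k+\sum_{k\ge k_0}\frac1{\omega_k}\Big(\frac nkW_k^2+\frac n{n-k}W_{k+1}^2\Big).$$
Since $W_k\le2$ and $W_{k+1}\le2(n-k)/n$, the expression in parentheses is at most $8n/k$. ∎
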